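# Necessary and Sufficient Conditions for Bayes Risk Consistency of Procedures with Kernel and Orthogonal Series Estimates

Claude

*Autonomous unpublished manuscript*

Abstract—**Procedures that compare the sums of a real kernel over the classes are considered, with no assumption on the kernels beyond measurability. Necessary and sufficient conditions for Bayes risk consistency for all class densities are given, and such consistency is shown to be always exponential. For the Rosenblatt-Parzen procedure the condition is that the kernel be of weak type (1,1). For the orthogonal series procedure it is that expansions of integrable functions converge in measure. The exact admissible numbers of terms are found for the trigonometric and Hermite systems.**

## I. Introduction

Greblicki [9, Theorems 5 and 8] proved Bayes risk consistency of procedures with modified Rosenblatt-Parzen (RP) and orthogonal series (OS) estimates. The RP result assumes a bounded nonnegative integrable kernel and almost everywhere continuous class densities. The OS result assumes square integrable class densities.

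Devroye's theorem [2] later gave an exponential bound for all densities and every integrable kernel with integral one. Devroye and Krzyżak [5] obtained such a bound for all distributions and nonnegative regular kernels. Some nonnegative nonintegrable kernels are covered by Greblicki, Krzyżak, and Pawlak [10]. For uniformly bounded orthonormal systems, strong consistency is proved in [4, Ch. 17] for square integrable densities and $o(n/\log n)$ terms. Greblicki and Pawlak studied the trigonometric [11] and Hermite [12] systems, the latter for densities in $L_r$, $r>1$, and $o(n^2)$ terms. Density estimates with general kernels have been examined by Walter and Blum [22], Vidal-Sanz and Delgado [21], and Vidal-Sanz [20]. Stone [18] characterized consistent probability weights in regression.

We characterize all sequences of kernels, of any sign and size, that give Bayes risk consistency for all class densities. The main result is Theorem 6. It says that the procedure is consistent if and only if its kernels, suitably normalized, estimate every density in measure, and that this is equivalent to three deterministic conditions. It also says that an exponential bound, and hence strong consistency, follows automatically.

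Theorem 7 then identifies the admissible RP kernels in $L_1+L_2$. Theorem 8 identifies the systems of bounded functions for which square integrability can be dropped. Theorem 9 shows that the trigonometric and Hermite procedures are exponentially consistent for all densities, under conditions on the number of terms that are necessary even for weak consistency.

## II. Preliminaries

Let $D\subset R^p$ be a Borel set and $\mu$ a nonzero $\sigma$-finite Borel measure on $D$. Densities are taken with respect to $\mu$. In the pair $(\theta,X)$, the class $\theta\in\{1,\dots,M\}$, $M\ge2$, has prior probabilities $p_i\ge0$, and $X$ has class densities $f_i$. Put $w_i=p_if_i$. If $R(\psi)=P\{\psi(X)\ne\theta\}$ and $\psi_0$ is a Bayes decision function, then

$$R(\psi)-R(\psi_0)=\int\big(\max_i w_i(x)-w_{\psi(x)}(x)\big)\,d\mu(x).\tag{1}$$

Let $(\theta_1,X_1),\dots,(\theta_n,X_n)$ be independent copies of $(\theta,X)$, and let $K_n:D\times D\to R$ be arbitrary Borel functions. We study the procedure $\{\psi_n\}$ which assigns to $x$ the smallest $i$ maximizing

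$$\sum_{j:\,\theta_j=i}K_n(x,X_j).\tag{2}$$

It is *Bayes risk consistent* if $ER(\psi_n)\to R(\psi_0)$. It is *exponentially consistent* if for every $\varepsilon>0$ there is $\gamma>0$ such that

$$P\{R(\psi_n)-R(\psi_0)>\varepsilon\}\le e^{-\gamma n}$$

for all large $n$. The latter implies $R(\psi_n)\to R(\psi_0)$ almost surely. The phrase *for all densities* means for all $p_i$ and $f_i$.

Fix a finite, strictly positive density $\varphi$, and put

$$d\rho=\varphi\,d\mu,\qquad \|u\|_0=\int\min(1,|u|)\,d\rho .$$

Possibly random functions $U_n$ converge to $u$ *in measure* if $E\|U_n-u\|_0\to0$. This is convergence in probability of $U_n(x)-u(x)$ to zero when $x$ has law $\rho$ and is independent of all other variables. We regard $x$ in this way unless it is said to be fixed. The notion does not depend on $\varphi$, and it follows from convergence in mean in $L_1(\mu)$ or $L_2(\mu)$.

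We quote two theorems. The first, whose converse we shall seek, is Greblicki's [8]. The second is the blowing-up inequality, obtained by applying McDiarmid's inequality [15] to the Hamming distance from a set.

*Theorem 1:* If estimates of the class densities converge in probability at almost every point, then the procedure maximizing their products with the class frequencies is Bayes risk consistent.

*Theorem 2:* Let $Y_1,\dots,Y_n$ be independent, and let $(Y_1,\dots,Y_n)$ lie in a compact set $G$ with probability at least $1/2$. The probability that it differs from every point of $G$ in more than $\delta n$ coordinates is at most $2e^{-\delta^2n}$.

We also use the Paley-Zygmund inequality

$$P\{U\ge EU/2\}\ge \frac{(EU)^2}{4EU^2},\qquad U\ge0,\quad 0<EU^2<\infty.\tag{3}$$

Finally, we need the Banach-Steinhaus theorem [16, Ch. 2] in the following form. Let $T_n$ be linear maps on $L_1(\mu)$, continuous into the metric $\|\cdot\|_0$, such that $T_nf$ converges in measure for every $f$. Then for every $\eta>0$ there is $\delta>0$ such that $\sup_n\|T_nf\|_0\le\eta$ whenever $\|f\|_1\le\delta$.

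## III. Estimates Consistent in Measure

Call $f$ a *weight* if $f\ge0$ and $\int f\,d\mu\le1$. For Borel kernels $k_n$ and a weight $f$, let

$$Z_n(f)(x)=\frac1n\sum_{j=1}^nk_n(x,Y_j).$$

Here the $Y_j$ are independent, $P\{Y_j\in A\}=\int_Af\,d\mu$ for $A\subset D$, and with the remaining probability $Y_j$ equals an extra point $*$, for which $k_n(x,*)=0$. For a density $f$ this is the usual estimate. For $f=w_i$ it is the class frequency times the modified class density estimate of [9].

If $u_1+\dots+u_r$ is a weight, we construct all the $Z_n(u_i)$ from one learning sequence, with classes of weights $u_i$ and one discarded class. Then

$$Z_n(u_1+\dots+u_r)=Z_n(u_1)+\dots+Z_n(u_r).\tag{4}$$

We say that $\{k_n\}$ is *consistent* if $Z_n(f)\to f$ in measure for every density $f$.

The first lemma is the classical degenerate convergence criterion [7]. We include a proof for completeness.

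*Lemma 1:* Let $T_n$ be the sum of $n$ independent copies of $\xi_n$, where $n\to\infty$ along any sequence. Then $T_n$ converges in probability to a number $a$ if and only if

$$nE\min(1,\xi_n^2)\to0,\qquad nE\,\xi_n1_{\{|\xi_n|\le1\}}\to a.$$

*Proof:* Under the first condition, the probability that some summand lies outside $[-1,1]$ tends to zero, and so does the variance of the truncated sum. Hence $T_n-nE\xi_n1_{\{|\xi_n|\le1\}}\to0$ in probability. It remains to derive the first condition from $T_n\to a$.

The characteristic function $\chi_n$ of $\xi_n$ satisfies $\chi_n(t)^ne^{-iat}\to1$ uniformly on $[0,1]$. Taking continuous logarithms vanishing at zero, we get $n\log\chi_n(t)\to iat$, and therefore $n(\chi_n(t)-1)\to iat$, uniformly. Integration of the real part gives $nE(1-\sin\xi_n/\xi_n)\to0$. Finally, $1-\sin u/u\ge\min(1,u^2)/7$. ■

For integrable $f\ge0$ define

$$I_n(f)(x)=\int k_n(x,y)1_{\{|k_n(x,y)|\le n\}}f(y)\,d\mu(y),$$

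$$J_n(f)(x)=n\int\min\big(1,k_n^2(x,y)/n^2\big)f(y)\,d\mu(y).$$

*Lemma 2:* For a weight $f$, $Z_n(f)\to f$ in measure if and only if $I_n(f)\to f$ and $J_n(f)\to0$ in measure. In particular, if $\{k_n\}$ is consistent, then $Z_n(f)\to f$ in measure for every weight.

*Proof:* A sequence converges in measure if and only if each subsequence has a further subsequence converging to the same limit almost everywhere. Apply this to $I_n(f)$, to $J_n(f)$, and to the function $x\mapsto E\min(1,|Z_n(f)(x)-f(x)|)$. Then use Lemma 1 at fixed $x$, with $\xi_n=k_n(x,Y_1)/n$. The last assertion holds because $I_n$ and $J_n$ are linear. ■

Thus the modification of [9] preserves consistency whatever the kernels are. We now give the converse of Theorem 1. A normalization is unavoidable, since multiplying (2) by a positive function of $x$ does not change the decision.

*Theorem 3:* If procedure (2) is Bayes risk consistent for all densities, then there are Borel functions $c_n:D\to(0,\infty)$ such that the kernels $c_n(x)K_n(x,y)$ are consistent.

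*Proof:* To begin with, let $Z_n$ be formed with $K_n$. Let $u,v$ be weights with $\int(u+v)\,d\mu=1$. Take $w_1=v$, $w_2=u$, and $w_i=0$ for $i>2$. Class 2 is not chosen when $Z_n(u)\le Z_n(v)$. On the set $\{u>v\}$, the measure $(u-v)\,d\mu$ is equivalent to $\rho$. Hence (1) gives

$$P\{u(x)>v(x),\ Z_n(u)(x)\le Z_n(v)(x)\}\to0.\tag{5}$$

The same holds with $u$ and $v$ interchanged.

*Step 1: The sum dominates its fluctuations.* Let $X_1,\dots,X_n$ have density $\varphi$, and put

$$a_j=K_n(x,X_j)/n,\qquad S=\sum_ja_j,\qquad V=\Big(\sum_ja_j^2\Big)^{1/2}.$$

We claim that for every $L\ge1$,

$$P\{S\le LV\}\to0.\tag{6}$$

Take $t=1/(8L)$, $u=(1+t)\varphi/2$, and $v=(1-t)\varphi/2$. Then

$$Z_n(u)-Z_n(v)=tS+W,\qquad W=\sum_j(\sigma_j-t)a_j,$$

where the $\sigma_j$ are independent signs with mean $t$, independent of $x$ and the $X_j$.

Condition on $x$ and the $X_j$, and suppose $V>0$. We have $EW=0$ and $b^2:=EW^2=(1-t^2)V^2\ge3V^2/4$. Since

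$$E(\sigma_j-t)^4\le\tfrac94(1-t^2)\le3(1-t^2)^2,$$

we also have $EW^4\le3b^4$. Hölder's inequality gives $E|W|\ge b/\sqrt3$. The negative part of $W$ therefore satisfies $EW^-\ge b/(2\sqrt3)\ge V/4$. By (3),

$$P\{W\le-V/8\}\ge1/48.$$

This is trivially true also for $V=0$. On the event $\{S\le LV\}$ we have $tS\le V/8$. Removing the conditioning, we get

$$P\{S\le LV\}\le48\,P\{Z_n(u)\le Z_n(v)\},$$

and (6) follows from (5). Thus $P\{S>0\}\to1$ and $V/S\to0$ in probability.

*Step 2: Choice of $c_n$.* Form $a_j',S',V'$ from an independent sample $X_1',\dots,X_n'$ and the same $x$. Given $x$, the differences $a_j-a_j'$ are independent and symmetric, and their Euclidean norm is at most $V+V'$. Conditioning on their absolute values and using Chebyshev's inequality, we obtain

$$P\{|S-S'|>L(V+V')\}\le L^{-2}.$$

Together with (6), this shows that $|S-S'|/(S+S')\to0$, and so $S/S'\to1$, in probability.

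Let $H_n=\min(1,|S/S'-1|)$ if $S'>0$, and $H_n=1$ otherwise. Then $EH_n\to0$. For each $n$, fix a realization of the second sample for which the conditional mean of $H_n$ is at most $EH_n$. With this realization, put $c_n(x)=\varphi(x)/S'(x)$ where $S'(x)>0$, and $c_n(x)=1$ elsewhere. Then $c_nS\to\varphi$ and $c_nV\to0$ in measure.

From now on $Z_n$ is formed with $c_nK_n$. This does not affect (5). For $0\le s\le1$, we obtain $Z_n(s\varphi)$ from $c_nS$ by retaining each term independently with probability $s$. Its conditional mean is $sc_nS$ and its conditional variance is at most $c_n^2V^2$. Hence

$$Z_n(s\varphi)\to s\varphi\quad\text{in measure}.\tag{7}$$

*Step 3: An arbitrary density $f$.* Let $r\ge2$ be an integer and $\alpha=1/r$. For $|\tau|\le1-\alpha$ take

$$u=\alpha f+\tfrac12(1-\alpha-\tau)\varphi,\qquad v=\tfrac12(1-\alpha+\tau)\varphi.$$

Then $u-v=\alpha f-\tau\varphi$. By (4) and (7), $Z_n(u)-Z_n(v)$ differs from $Z_n(\alpha f)-\tau\varphi$ by a term tending to zero in measure. Thus (5), used in both directions, gives for every $\varepsilon>0$

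$$P\{\alpha f>\tau\varphi,\ Z_n(\alpha f)<(\tau-\varepsilon)\varphi\}\to0,$$

$$P\{\alpha f<\tau\varphi,\ Z_n(\alpha f)>(\tau+\varepsilon)\varphi\}\to0.$$

Let $\tau$ run through a finite grid in $[-(1-\alpha),1-\alpha]$ which contains the end points and has mesh at most $\varepsilon$. On $B_r=\{f<(r-1)\varphi\}$, the number $\alpha f/\varphi$ lies strictly between two grid points, each within $\varepsilon$ of it. Therefore

$$P\{x\in B_r,\ |Z_n(\alpha f)-\alpha f|>2\varepsilon\varphi\}\to0.$$

By (4), $Z_n(f)$ is a sum of $r$ random functions, each distributed as $Z_n(\alpha f)$. So $Z_n(f)\to f$ in measure on $B_r$. Since $\rho(B_r)\to1$ as $r\to\infty$, the theorem follows. ■

Consistent kernels can be described without reference to a random sample.

*Theorem 4:* The kernels $k_n$ are consistent if and only if the following conditions hold.

(A) $I_n(1_A)\to1_A$ in measure for every Borel set $A$ with $\mu(A)<\infty$.

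(B) $J_n(1_A)\to0$ in measure for every such $A$.

(C) There are Borel sets $D_n\subset D$ with $\mu(D\setminus D_n)=0$ having the following property. For every $\eta>0$ there is $\delta>0$ such that, for all large $n$,

$$\Big\|\frac1n\sum_{l=1}^mk_n(\cdot,y_l)\Big\|_0\le\eta\quad\text{whenever }m\le\delta n\text{ and }y_1,\dots,y_m\in D_n.$$

*Proof:* Write $e_n(f)=E\|Z_n(f)-f\|_0$.

Assume (A)–(C). By Lemma 2 and linearity, $e_n(u)\to0$ for every simple weight $u$. Given a density $f$ and $\eta>0$, write $f=u+g$, where $u$ is a simple weight, $g\ge0$, $\int g\,d\mu\le\delta/2$, and $\|g\|_0\le\eta$. With probability tending to one, at most $\delta n$ observations enter $Z_n(g)$, and they all lie in $D_n$. By (4) and (C), $\limsup e_n(f)\le2\eta$. This proves sufficiency.

Now assume consistency. Lemma 2 gives (A) and (B). We prove (C) in three steps.

*Step 1: Small weights.* The weights form a closed subset $F$ of $L_1(\mu)$. By coupling the observations,

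$$|e_n(f)-e_n(g)|\le n\|f-g\|_1+\|f-g\|_0,$$

so $e_n$ is continuous on $F$. By Lemma 2, the closed sets

$$F_N=\{f\in F:\ e_n(f)\le\eta\text{ for all }n\ge N\},\qquad N\ge2,$$

cover $F$. By Baire's theorem, some $F_N$ has an interior point $f_0$ relative to $F$. Multiplying $f_0$ by a number slightly less than one, we may assume $\int f_0\,d\mu<1$.

Choose $\delta\in(0,1)$ so that $f_0+g\in F_N$ and $\|g\|_0\le\eta$ for every $g\ge0$ with $\int g\,d\mu\le\delta$. For such $g$ and $n\ge N$, (4) gives

$$E\|Z_n(g)\|_0\le e_n(f_0+g)+e_n(f_0)+\|g\|_0\le3\eta.\tag{8}$$

*Step 2: Prescribed points.* Let $u_1,u_2,\dots$ be dense among the Borel functions in the metric $\|\cdot\|_0$. For each integer $r\ge1$, the Borel sets

$$A_{i,r}=\{y:\ \|k_n(\cdot,y)-u_i\|_0<1/r\},\qquad i=1,2,\dots,$$

cover $D$. Obtain $D_n$ from $D$ by removing all those $A_{i,r}$ which have measure zero.

Let $n\ge N$, $m\le\delta n$, and $y_1,\dots,y_m\in D_n$. For a given $r$, each $y_l$ lies in a set $A_{i,r}$ of positive measure. Let $v_l$ be a density carried by this set, and put $g=\sum_lv_l/n$. Construct $Z_n(g)$ as in (4), and replace every observation of the $l$th class by $y_l$. The resulting function $T$ satisfies $\|T-Z_n(g)\|_0\le2n/r$, and its law does not depend on $r$. Letting $r\to\infty$ and using (8), we get

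$$E\|T\|_0\le3\eta.\tag{9}$$

*Step 3: Removal of the random multiplicities.* Fix $x$. Put $a_l=k_n(x,y_l)/n$, $s_d=\sum_la_l^d$, and $\sigma^2=s_1^2+s_2$. Then $|s_d|\le\sigma^d$ for all $d\ge1$. The variable $T(x)$ is a sum of $n$ independent copies of a variable $\xi$ with $nE\xi^d=s_d$. Hence

$$ET^2(x)=s_2+(1-1/n)s_1^2\ge\sigma^2/2,\qquad ET^4(x)\le15\sigma^4.$$

The last bound holds because each of the 15 patterns of coincidences among four indices contributes at most $\sigma^4$. By (3), applied to $T^2(x)$, we have $P\{|T(x)|\ge\sigma/2\}\ge1/240$. Consequently

$$\min(1,|s_1|)\le480\,E\min(1,|T(x)|).$$

Integrating over $x$ and using (9), we bound the left side in (C) by $1440\eta$. Since $\eta$ is arbitrary and $D_n$ does not depend on it, (C) follows. ■

## IV. Exponentially Consistent Estimates

The effect of one observation on $\|Z_n(f)-f\|_0$ need not be of order $1/n$, so the usual bounded difference argument is not available. Condition (C), however, limits the joint effect of any small fraction of the observations, and this is enough.

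*Theorem 5:* If $\{k_n\}$ is consistent, then for every weight $f$ and every $\eta>0$ there is $\delta>0$ such that, for all large $n$,

$$P\{\|Z_n(f)-f\|_0>3\eta\}\le2e^{-\delta^2n}.$$

*Proof:* Take $\delta$ and $D_n$ from (C). Almost surely, all the $Y_j$ lie in $D_n\cup\{*\}$. By Lemma 2, for large $n$, the set of such samples with $\|Z_n(f)-f\|_0\le\eta$ has probability greater than $1/2$. It contains a compact set $G$ of probability at least $1/2$.

By Theorem 2, outside an event of probability at most $2e^{-\delta^2n}$, the sample differs from a point of $G$ in at most $\delta n$ coordinates. Passing from that point to the sample subtracts from $Z_n(f)$ one sum of the kind appearing in (C) and adds another. Hence $\|Z_n(f)-f\|_0\le3\eta$. ■

Theorems 3–5 lead to the main result.

*Theorem 6:* For arbitrary real Borel kernels $K_n$, the following statements are equivalent.

a) Procedure (2) is Bayes risk consistent for all densities.

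b) Procedure (2) is exponentially consistent for all densities.

c) For some positive Borel functions $c_n$, the kernels $k_n(x,y)=c_n(x)K_n(x,y)$ are consistent.

d) For some positive Borel functions $c_n$, these kernels satisfy (A), (B), and (C).

*Proof:* Clearly b) implies a). By Theorem 3, a) implies c), and by Theorem 4, c) is equivalent to d).

Assume c), and let $f=\sum_iw_i$. Since $\psi_n$ maximizes $Z_n(w_i)$, (1) gives

$$R(\psi_n)-R(\psi_0)\le\sum_{i=1}^M\int\min\big(f,|Z_n(w_i)-w_i|\big)\,d\mu.\tag{10}$$

By dominated convergence, for every $\varepsilon>0$ there is $\eta>0$ such that $\|u\|_0\le3\eta$ implies $\int\min(f,|u|)\,d\mu\le\varepsilon/M$. Theorem 5, applied to each $w_i$, now gives b). ■

*Corollary 1:* If procedure (2) is Bayes risk consistent for every distribution of $(\theta,X)$, then it is exponentially consistent for every distribution.

*Proof:* Apply Theorem 6 with $\mu$ equal to the law of $X$. ■

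*Corollary 2:* Suppose that the estimate formed with $K_n$ converges in measure to $f$ for one strictly positive density $f$. Then a) holds if and only if $\{K_n\}$ itself is consistent.

*Proof:* Applying c) to this density shows that $c_n\to1$ in measure, so $c_n$ can be omitted. ■

## V. Pattern Recognition Procedures

From now on $\mu$ is the Lebesgue measure.

The modified RP procedure is (2) with $D=R^p$ and kernel $K_h(x-y)$, where $K_h(x)=h^{-p}K(x/h)$ and $h=h(n)>0$. As in [9], we assume

$$h(n)\to0,\qquad nh^p(n)\to\infty.\tag{11}$$

We allow any real Borel function $K$ such that

$$K\in L_1+L_2,\qquad \hat K(\xi)\to1\ \text{ as }\xi\to0,\tag{12}$$

where $\hat K$ is a version of the Fourier transform. For integrable $K$, this says only that $\int K\,d\mu=1$. The kernel is *of weak type (1,1)* if, for some $C$,

$$\mu\{|K*f|>t\}\le C\|f\|_1/t\qquad\text{for all }f\in L_1,\ t>0.\tag{13}$$

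*Theorem 7:* Under (11) and (12), the modified RP procedure is Bayes risk consistent for all densities if and only if $K$ is of weak type (1,1). It is then exponentially consistent.

*Proof:* Write $K=K'+K''$ with $K'\in L_1$ and $K''\in L_2$. By moving a bounded part of $K'$ into $K''$, we can make $\|K'\|_1$ arbitrarily small. For a density $f$, the part of $Z_n(f)-K_h*f$ due to $K'$ has mean $L_1$ norm at most $2\|K'\|_1$. The part due to $K''$ has integrated variance at most $\|K''\|_2^2/(nh^p)$. Hence $Z_n(f)-K_h*f\to0$ in measure.

For a Schwartz function $f$,

$$\sup|K_h*f-f|\le\int|\hat K(h\xi)-1|\,|\hat f(\xi)|\,d\xi.$$

The integral over $|\xi|\le h^{-1/2}$ tends to zero by (12). The integral over the complement $\Omega_h$ is at most

$$(1+\|K'\|_1)\int_{\Omega_h}|\hat f|\,d\xi+h^{-p/2}\|\widehat{K''}\|_2\Big(\int_{\Omega_h}|\hat f|^2d\xi\Big)^{1/2},$$

which tends to zero because $\hat f$ decreases rapidly. So Corollary 2 applies, with a normal density. By linearity, the procedure is consistent for all densities if and only if

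$$K_{h(n)}*f\to f\quad\text{in measure for every }f\in L_1.\tag{14}$$

If (13) holds, then it holds for every $K_h$ with the same $C$. Approximation by Schwartz functions gives (14).

For the converse we use Stein's method of random translations [17]. Let $Q=[0,1]^p$. By (14) and the Banach-Steinhaus theorem, there is $C_0$ such that

$$\mu\{x\in Q:\ |K_{h(n)}*g|>C_0\|g\|_1\}\le1/4\qquad\text{for all }n\text{ and }g\in L_1.\tag{15}$$

Let $\|f\|_1=1$, and let $B$ be a bounded subset of $\{|K*f|>t\}$ of positive measure. Take $n$ so large that $hB\subset[-1,1]^p$. Put $\beta=h^p\mu(B)/3^p$, $N=\lceil1/\beta\rceil\le2/\beta$, and

$$g(x)=\sum_{l=1}^N\sigma_lh^{-p}f\big((x-U_l)/h\big).$$

Here the $\sigma_l$ are symmetric signs, the $U_l$ are uniform on $[-1,2]^p$, and all are independent.

Fix $x\in Q$. With probability $1-(1-\beta)^N\ge1-e^{-1}$, some $x-U_l$ lies in $hB$. The corresponding term of $K_h*g(x)$ then exceeds $th^{-p}$ in absolute value, and so does the whole sum for at least one of the two values of $\sigma_l$. Since $(1-e^{-1})/2>1/4$, Fubini's theorem gives a realization of $g$ with

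$$\mu\{x\in Q:\ |K_h*g|>th^{-p}\}>1/4.$$

By (15), $th^{-p}\le C_0N$, and so $t\mu(B)\le2\cdot3^pC_0$. This proves (13). The last assertion follows from Theorem 6. ■

Letting $f$ in (13) approach a point mass, we see that a necessary condition is

$$\mu\{|K|>t\}\le C/t.\tag{16}$$

*Example 1:* Let $K(x)=\prod_{i=1}^p\sin x_i/(\pi x_i)$. For $p=1$, $K*f$ is a combination, with bounded coefficients, of the Hilbert transforms of $f(y)\cos y$ and $f(y)\sin y$. The Hilbert transform is of weak type (1,1) by Kolmogorov's theorem [23]. Hence the procedure is exponentially consistent for all densities. For $p\ge2$, $\mu\{|K|>t\}$ is of order $t^{-1}\log^{p-1}(1/t)$ as $t\to0$. Thus (16) fails, and no sequence satisfying (11) gives consistency for all densities.

*Example 2:* Let $p\ge2$ and $\hat K(\xi)=(1-|\xi|^2)_+^\alpha$, $\alpha\ge0$. This is the Bochner-Riesz kernel, which oscillates at infinity with amplitude of order $|x|^{-(p+1)/2-\alpha}$. It is integrable for $\alpha>(p-1)/2$ and violates (16) for $\alpha<(p-1)/2$. For $\alpha=(p-1)/2$ it is not integrable, but Christ [1] proved that it is of weak type (1,1). So the procedure is consistent for all densities exactly when $\alpha\ge(p-1)/2$.

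Next let $\{g_k;\ k=0,1,\dots\}$ be a complete orthonormal system on $D$. Assume that each $g_k$ is bounded, with a bound that may depend on $k$. Put

$$d_q(x,y)=\sum_{k=0}^qg_k(x)g_k(y),\qquad S_qf(x)=\int d_q(x,y)f(y)\,d\mu(y).$$

The modified OS procedure is (2) with $K_n=d_{q(n)}$. The condition used in [9] is

$$q(n)\to\infty,\qquad q(n)/n\to0.\tag{17}$$

*Theorem 8:* The modified OS procedure is Bayes risk consistent for all densities and all sequences satisfying (17) if and only if

$$S_qf\to f\quad\text{in measure for every }f\in L_1.\tag{18}$$

Under (18), it is exponentially consistent for all densities whenever $q(n)\to\infty$ and $d_{q(n)}(x,x)/n\to0$ in measure. These two conditions follow from (17).

*Proof:* The last statement holds because $\int d_q(x,x)\,d\mu=q+1$.

Assume (18) and the two conditions. For $f=1_A/\mu(A)$, where $0<\mu(A)<\infty$, the estimate at $x$ has mean $S_{q(n)}f(x)$ and variance at most $d_{q(n)}(x,x)/(n\mu(A))$. It therefore converges to $f$ in measure, and Lemma 2 gives (A) and (B).

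Extend the $g_k$ by zero outside $D$, and let $D_0$ be the set of their common Lebesgue points in $D$. Then $\mu(D\setminus D_0)=0$. If balls $B$ centered at $y\in D_0$ shrink to $y$, then $S_q(1_{B\cap D}/\mu(B))\to d_q(\cdot,y)$ pointwise. Hence, by the Banach-Steinhaus theorem, for every $\eta>0$ there is $\delta>0$ such that

$$\Big\|s\sum_{l=1}^md_q(\cdot,y_l)\Big\|_0\le\eta\qquad\text{for all }q,\ \ y_l\in D_0,\ \ 0\le sm\le\delta.\tag{19}$$

Taking $s=1/n$ gives (C), and Theorem 6 applies.

For necessity, choose a nondecreasing sequence $q(n)$ which takes every positive integer value and grows so slowly that

$$\sum_{k\le q(n)}(1+\sup g_k^2)=o(n).$$

Then (17) holds, and for every density $f$ the integrated variance of $Z_n(f)$ tends to zero. A bounded, strictly positive density is square integrable, so the estimate converges for it. By Corollary 2, $Z_n(f)\to f$ in measure for every density. Hence $S_{q(n)}f\to f$ in measure, and (18) follows by linearity. ■

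Condition (18) can fail. It does so for the double trigonometric system arranged by squares [14]; further examples are given in [6]. For such systems the square integrability assumption of [9] cannot simply be dropped. For the two classical univariate systems we obtain a complete answer.

*Theorem 9:* For the trigonometric system on $[-\pi,\pi]$, the modified OS procedure is Bayes risk consistent for all densities if and only if

$$q(n)\to\infty,\qquad q(n)/n\to0.$$

For the Hermite functions on $R$, this is so if and only if

$$q(n)\to\infty,\qquad q(n)/n^2\to0.$$

In both cases the procedure is then exponentially consistent.

*Proof:* For the trigonometric system, (18) follows from Kolmogorov's theorem on convergence in measure [23, Ch. VII] and the Riemann-Lebesgue lemma. Theorem 8 gives sufficiency.

For the Hermite functions we use the following classical facts [19]. We have $|g_k|\le1$, $g_k''+(2k+1-y^2)g_k=0$, $g_k'(0)=\sqrt{2k}\,g_{k-1}(0)$, and

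$$(x-y)d_q(x,y)=\sqrt{(q+1)/2}\,\big(g_{q+1}(x)g_q(y)-g_q(x)g_{q+1}(y)\big).\tag{20}$$

Moreover, uniformly on bounded sets,

$$g_k(x)=\pi^{-1/2}(2/k)^{1/4}\big(\cos(\sqrt{2k}\,x-k\pi/2)+o(1)\big).\tag{21}$$

The function $g_k'^2+(2k+1-y^2)g_k^2$ has derivative $-2yg_k^2$. It is therefore bounded above by its value at zero, which is $O(\sqrt{k+1})$ by (21). Using this for $y^2\le k$, and $|g_k|\le1$ otherwise, we get

$$|g_k(y)|\le C(k+1)^{-1/4}(1+|y|).\tag{22}$$

In particular, $d_q(x,x)=O(\sqrt q)$ for each $x$.

Let $b\ge1$ and $|x|\le b$. By (20) and (22), $d_q(x,y)$ is bounded for $|y|>2b$, uniformly in $q$. The contribution of $|y|\le2b$ to $S_qf$ is the difference of two expressions $u\,\mathcal H(vf)$, where $\mathcal H$ is the Hilbert transform and $u,v$ are bounded uniformly in $q$. Hence

$$\mu\{|x|\le b:\ |S_qf(x)|>t\}\le C_b\|f\|_1/t.$$

Since $S_qf\to f$ in $L_2$ for $f\in L_1\cap L_2$, (18) follows. Theorem 8 again gives sufficiency.

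We prove necessity for both systems together. Suppose first that $q(n)=q$ for infinitely many $n$. Choose a nonzero $u\in L_2[0,1]$ with $|u|\le1$, orthogonal there to $1,g_0,\dots,g_q$. Take $f_1=1-u$ and $f_2=1+u$ on $[0,1]$, with $p_1=p_2=1/2$. At fixed $x$, the difference of the two sums (2) is a sum of $n$ independent bounded centered variables with a common law not depending on $n$. It either vanishes or obeys the central limit theorem. Along these $n$, the probability of choosing class 2 at $x$ thus has upper limit at most $1/2$. Since $\mu\{u>0\}>0$, (1) and Fatou's lemma contradict consistency. Hence $q(n)\to\infty$.

Put $\omega_n=\lfloor q(n)/2\rfloor+1/2$ in the trigonometric case and $\omega_n=\sqrt{2q(n)}$ in the Hermite case. It remains to show that $\omega_n/n\to0$. By Dirichlet's formula, or by (20) and (21),

$$(x-y)d_{q(n)}(x,y)=\pi^{-1}\sin(\omega_n(x-y))+o(1)\tag{23}$$

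uniformly for $x\in[0,1]$ and $|x-y|\le1/n$.

Let $c_n$ be given by Theorem 3, and let $Z_n$ and $J_n$ be formed with $d_{q(n)}$ itself. By (19) with $s=\delta/n$, the sequence $Z_n(1_{[0,1]})(x)$ is bounded in probability. Its product with $c_n$ tends to one in measure on $[0,1]$. Therefore $1/c_n$ is bounded in probability on $[0,1]$. The kernels $c_nd_{q(n)}$ satisfy (B), and

$$\min(1,z^2)\le\max(1,c^{-2})\min(1,c^2z^2)\qquad\text{for }c>0.$$

It follows that $J_n(1_{[-1,2]})\to0$ in measure on $[0,1]$.

For $|x-y|\le1/n$ we have $|d_{q(n)}(x,y)|/n\ge|(x-y)d_{q(n)}(x,y)|$. So (23) yields, uniformly on $[0,1]$,

$$J_n(1_{[-1,2]})\ge\frac n{\pi^2}\int_{-1/n}^{1/n}\sin^2(\omega_nz)\,dz-o(1)=\frac1{\pi^2}\Big(1-\frac{\sin(2\omega_n/n)}{2\omega_n/n}\Big)-o(1).$$

This forces $\omega_n/n\to0$. ■

The positive parts of Theorems 7–9 also hold for the original procedures of [9], which use $h(N_i)$ or $q(N_i)$ for a class with $N_i$ observations. Indeed, in these cases the kernels are consistent with $c_n=1$. For a class with $p_i>0$, apply Theorem 5 to $f_i$ conditionally on $N_i$, and Hoeffding's inequality to $N_i/n$. Inequality (10), with the original estimates of the $w_i$ in place of $Z_n(w_i)$, then gives exponential consistency.

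## VI. Final Remarks

In Theorem 6, "all densities" cannot be replaced by "all square integrable densities". On $D=[0,1]$, with $M=2$, take

$$K_n(x,y)=1_{\{|x-y|\le n^{-1/2}\}}-(n+1)1_{\{y\le n^{-2}\}}.$$

If $X$ has a density $f\in L_2$, some observation falls in $[0,n^{-2}]$ with probability at most $\|f1_{[0,n^{-2}]}\|_2$, which tends to zero. So the procedure is consistent, as the window rule is. But for uniform class densities and $p_1=2/3$, with probability of order $1/n$ this interval contains observations from class 1 and none from class 2. Every point is then assigned to class 2, and the exponential bound fails.

Several of our tools are borrowed. Baire's theorem is used as in the uniform boundedness principle, which was applied to density estimates in [21]. The first two steps in the proof of Theorem 3 are akin to known relations between relative stability of a sum and its dominance over its terms [13]. The passage from (15) to (13) is Stein's argument, and for integrable kernels Theorem 7 follows from [2]. To our knowledge, Theorems 3–6 and the characterizations derived from them are new.

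No rate of convergence uniform over distributions is claimed, since the constants in the exponential bounds depend on the distribution. The Loftsgaarden-Quesenberry procedure, also treated in [9], is not of the form (2), and we add nothing to the results of [3], [18] on nearest neighbor rules.
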